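\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers,square,sort]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cbar}{\overline{\mathcal{C}}}
\newcommand{\Rone}{R_g^\star}
\newcommand{\Rtwo}{R_{\mathrm{PO2},g}^\star}

\title{One Grid at a Time: A Short Proof that\\
the Power of Two Grids Vanishes on Large Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several recent 4-bit formats let each block of values choose the better of two
quantization grids. Egiazarian et al.\ showed that, for bounded i.i.d.\ data,
the benefit of this choice tends to zero as the block size grows. Their proof
builds a uniform law of large numbers over the compact space of grids. In this
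paper, we prove the same theorem in about half a page, using a difference of
squares and the variance of an average. The argument examines one grid at a
time, and needs no compactness, covering, or almost-sure convergence. It also
gives an explicit bound for every block size, and applies to any family of
grids and any fixed number of choices.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Block-scaled formats are now a common way to store the weights and activations
of large language models~\citep{rouhani2023}. A tensor is cut into blocks of
$g$ values, each block is divided by a scale, such as its largest magnitude,
and the results are rounded to a small grid. With one spare bit per block, the
encoder can keep two grids and use whichever fits the block better.

Egiazarian et al.~\citep{gridgames} call this the \emph{power-of-two-grids
(PO2)} problem. Their main theorem says that its benefit is a small-block
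effect: for bounded i.i.d.\ values, the best pair of grids is asymptotically no
better than the best single grid. Most of their proof goes into showing that
the block loss converges for all grids \emph{simultaneously}. Does the theorem
need this?

We show that it does not. The two grids are fixed before the block is drawn, so
the encoder can only exploit the fluctuations of two losses. It therefore
suffices to bound the expected fluctuation of one loss by a number that does
not depend on the grid.

\paragraph{Contributions.}
\begin{enumerate}[topsep=2pt,itemsep=2pt,leftmargin=1.5em]
\item We give a short, self-contained proof
of~\citep[Theorem~1]{gridgames}, under exactly the original assumptions.
\item The same lines yield a bound for finite $g$, which extends to $k$ grids
from an arbitrary family. An example shows that the order $g^{-1/2}$ in this
bound is attained.
\end{enumerate}

\section{Related Work}
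\label{sec:related}

\paragraph{Multi-grid formats.}
IF4~\citep{cook2026} selects between INT4 and FP4 in each block, while
LO-BCQ~\citep{lobcq}, AAAC~\citep{aaac} and MXpand~\citep{mxpand} select among
learned codebooks. In source coding, such schemes are known as two-stage
codes~\citep{chou1996}. We propose no new format, and consider only the
large-block analysis.

\paragraph{Grid Games.}
The closest work is~\citep[Appendix~B]{gridgames}, which contains the only
earlier proof of the theorem that we know of. We keep two of its ideas: the
block maximum approaches the top of the support, and both risks should be
compared with the distortion at that fixed scale. We derive what we need of
these directly. The difference is that we remove the uniform law of large
numbers, along with the steps that support it.

\paragraph{Empirical quantizer design.}
Uniform laws are the standard tool when a codebook is fitted to the sample, as
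in the consistency of $k$-means~\citep{pollard1981}. In PO2, the sample only
selects between two given codebooks, which is why less is required. Lower
bounds of order $n^{-1/2}$ for $n$ samples are also classical in this
area~\citep{bartlett1998,linder2000}. Our example borrows their idea of a
discrete source on which several codebooks compete.

\paragraph{Expected extremes.}
Bounding the expected minimum of dependent random variables through their
individual means and deviations is an old
technique~\citep{arnold1979,aven1985}. Inequality~\eqref{eq:min} below is its
most basic form.

\section{PO2 on Large Blocks: One Grid at a Time}

\subsection{Problem Setup}
\label{sec:setup}

We use the model of~\citep{gridgames}. A block consists of i.i.d.\ real random
variables $X_1,\ldots,X_g$, with magnitudes $Z_i:=|X_i|$ and scale
$M_g:=\max_{i\le g}Z_i$. Grids come from
\[
  \Cbar:=\{B: 0=b_0\le b_1\le\cdots\le b_7=1\},
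\]
and $b\in B$ means that $b$ is a level of $B$. The normalized magnitudes are
$A_{i,g}:=Z_i/M_g$, taken to be $0$ if $M_g=0$. Since $Z_i=M_gA_{i,g}$ on every
block, including the zero block, the loss can be written without division:
\begin{equation}
\label{eq:loss}
  L_B:=M_g^2\,\frac1g\sum_{i=1}^g\min_{b\in B}(A_{i,g}-b)^2
      =\frac1g\sum_{i=1}^g\min_{b\in B}(Z_i-M_g b)^2 .
\end{equation}
The optimal risks with one grid and with two grids are
\[
  \Rone:=\inf_{B\in\Cbar}\E L_B
  \qquad\text{and}\qquad
  \Rtwo:=\inf_{B_1,B_2\in\Cbar}\E\min\{L_{B_1},L_{B_2}\}.
\]

\subsection{Theoretical Analysis}
\label{sec:analysis}

The limit in the following statement is~\citep[Theorem~1]{gridgames}; the
explicit bound is a by-product of our argument. The complete proof is in
Appendix~\ref{app:main}.

\begin{theorem}[No asymptotic advantage]
\label{thm:main}
Suppose that $m:=\operatorname*{ess\,sup}Z_1$ is finite, and put
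\[
  \eps_g:=2m\,\E[m-M_g]+\frac{m^2}{\sqrt g}.
\]
Then $0\le\Rone-\Rtwo\le3\eps_g$ for every $g\ge1$, and $\eps_g\to0$. In
particular,
\[
  \lim_{g\to\infty}\bigl(\Rone-\Rtwo\bigr)=0 .
\]
\end{theorem}

\paragraph{Proof sketch.}
Replacing $M_g$ by $m$ on the right of~\eqref{eq:loss} changes the loss by at
most $2m(m-M_g)$. What remains is an average of $g$ independent terms in
$[0,m^2]$, whose standard deviation is at most $m^2/\sqrt g$. Thus the loss of
each grid is within $\eps_g$ of a constant, in expectation. We pay this error
once for the single grid and twice for the pair.

\paragraph{Other grid families.}
The argument never perturbs a grid, so it needs no structure on $\Cbar$. It
applies equally to strictly increasing grids, to grids snapped to FP8, and to
asymmetric signed grids.

\begin{corollary}
\label{cor:family}
Suppose that $m<\infty$. Let $\mathcal G$ be any nonempty family of nonempty
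finite subsets of $[0,1]$. For all $g,k\ge1$,
\[
  0\le\inf_{B\in\mathcal G}\E L_B
   -\inf_{B_1,\ldots,B_k\in\mathcal G}\E\min_{j\le k}L_{B_j}
   \le(k+1)\,\eps_g .
\]
For subsets of $[-1,1]$, with loss $\frac1g\sum_i\min_{b\in B}(X_i-M_gb)^2$,
the same holds with $4\eps_g$ in place of $\eps_g$.
\end{corollary}

\paragraph{Case study: nine values, eight levels.}
Let $X_1$ be uniform on $\{0,\frac18,\ldots,\frac78,1\}$. Every grid must merge
two of these values, and a second grid lets the encoder merge whichever of two
pairs is rarer in the block. Appendix~\ref{app:example} shows that here
$\Rone-\Rtwo=\Theta(g^{-1/2})$, matching the order of Theorem~\ref{thm:main}.

\section{Discussion and Conclusions}

Write $\ell(B)$ for the distortion of the grid $B$ at the fixed scale $m$. The
original proof controls $\E\sup_B|L_B-\ell(B)|$, whereas the theorem only needs
$\sup_B\E|L_B-\ell(B)|$. Table~\ref{tab:compare} lists what is saved by this
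change and by using the division-free form~\eqref{eq:loss} of the loss.

\begin{table}[ht]
\centering
\caption{The two proofs. Equation numbers on the left refer
to~\citep[Appendix~B]{gridgames}.}
\label{tab:compare}
\small
\begin{tabular}{ll}
\toprule
Original proof & This proof\\
\midrule
Separate treatment of $m=0$ & Not needed\\
Almost-sure convergence of $M_g$, (2) & The tail estimate alone\\
Lipschitz dependence on the grid, (4), and compactness & Not needed\\
Finite net and uniform strong law, (5) & Variance of an average\\
Removal of the random normalization, (3), (6)--(8) & Difference of squares\\
Dominated convergence, (9) & Not needed\\
Limits of the two risks, (10)--(11) & One chain of inequalities\\
Density argument for strictly increasing grids & Not needed\\
\bottomrule
\end{tabular}
\end{table}

The two terms of $\eps_g$ also show what a second grid can exploit on bounded
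i.i.d.\ data: a block scale that falls short of the top of the support, and
sampling noise among the entries. Both disappear as the block grows.

\appendix

\section{Limitations}
\label{app:limitations}

Like the original theorem, our results assume bounded i.i.d.\ entries, so they
do not cover untruncated Gaussian or Student-$t$ data. The constants were
chosen for brevity, and the bound is not informative at $g=16$ or $g=32$. The
almost-sure uniform convergence established in~\citep{gridgames} is an
intermediate step, not part of the theorem, and we neither use nor reprove it.

\section{Complete Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Almost surely, $0\le Z_i\le M_g\le m$ for all $i\le g$. Define the loss at the
fixed scale $m$, its mean, and the best such mean:
\[
  S_B:=\frac1g\sum_{i=1}^g\min_{b\in B}(Z_i-mb)^2,
  \qquad
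  \ell(B):=\E S_B,
  \qquad
  \ell^\star:=\inf_B\ell(B).
\]

\noindent\emph{One grid.}
For $b\in[0,1]$, the numbers $Z_i-M_gb$ and $Z_i-mb$ lie in $[-m,m]$ and differ
by at most $m-M_g$, so their squares differ by at most $2m(m-M_g)$. Minimizing
over $b\in B$ and averaging over $i$ preserve this bound. Hence,
by~\eqref{eq:loss},
\begin{equation}
\label{eq:scale}
  |L_B-S_B|\le2m(m-M_g).
\end{equation}
Since $S_B$ is an average of $g$ independent variables in $[0,m^2]$, we have
$\E|S_B-\ell(B)|\le\sqrt{\operatorname{Var}S_B}\le m^2/\sqrt g$. Therefore
\begin{equation}
\label{eq:one}
  \E|L_B-\ell(B)|\le\eps_g
  \qquad\text{for every grid }B.
\end{equation}

\noindent\emph{Two grids.}
Each grid satisfies $L_B\ge\ell^\star-|L_B-\ell(B)|$, so each pair satisfies
\begin{equation}
\label{eq:min}
  \min\{L_{B_1},L_{B_2}\}
  \ge\ell^\star-|L_{B_1}-\ell(B_1)|-|L_{B_2}-\ell(B_2)|.
\end{equation}
Taking expectations and using~\eqref{eq:one} gives the first inequality in
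\begin{equation}
\label{eq:chain}
  \ell^\star-2\eps_g\;\le\;\Rtwo\;\le\;\Rone\;\le\;\ell^\star+\eps_g .
\end{equation}
The second holds because we may take $B_1=B_2$, and the third because
$\E L_B\le\ell(B)+\eps_g$ by~\eqref{eq:one}. Thus
$0\le\Rone-\Rtwo\le3\eps_g$.

\medskip
\noindent\emph{The limit.}
For any $\delta>0$, the definition of $m$ gives $\Prob(Z_1\le m-\delta)<1$, so
\[
  0\le\E[m-M_g]\le\delta+m\,\Prob(Z_1\le m-\delta)^g
  \xrightarrow[g\to\infty]{}\delta .
\]
As $\delta$ is arbitrary, $\eps_g\to0$.
\end{proof}

Since $\ell^\star$ does not depend on $g$, the chain~\eqref{eq:chain} also
identifies it as the common limit of the two risks.

\subsection{Proof of Corollary~\ref{cor:family}}
\label{app:family}

\begin{proof}
The derivation of~\eqref{eq:one} used only that the levels lie in $[0,1]$. Take
all infima over $\mathcal G$. With $k$ grids, \eqref{eq:min} has $k$ error
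terms, so the left end of~\eqref{eq:chain} becomes $\ell^\star-k\eps_g$.

For signed grids, replace $Z_i$ by $X_i$ in $S_B$. Now $X_i-M_gb$ and $X_i-mb$
lie in $[-2m,2m]$ and still differ by at most $m-M_g$. The right side
of~\eqref{eq:scale} becomes $4m(m-M_g)$, and the terms of $S_B$ lie in
$[0,4m^2]$. So~\eqref{eq:one} holds with $4\eps_g$, and the rest is unchanged.
\end{proof}

\subsection{The Case Study}
\label{app:example}

Here $m=1$ and $\E[1-M_g]\le\Prob(M_g<1)=(8/9)^g$, so Theorem~\ref{thm:main}
gives the upper bound $O(g^{-1/2})$.

For the lower bound, note that any grid in $\Cbar$ rounds two distinct values
$z,z'$ among the nine to the same level $b$. Then
$(z-b)^2+(z'-b)^2\ge(z-z')^2/2\ge1/128$, and so $\ell^\star\ge1/1152$.

Form $B_1$ from the nine values by replacing the pair $\{\frac18,\frac28\}$
with its midpoint, and form $B_2$ likewise using $\{\frac38,\frac48\}$. If
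$N_j$ counts the entries of the block in the $j$th pair, then
$S_{B_j}=N_j/(256g)$ and $\E N_j=2g/9$. Hence
\[
  \E\min\{S_{B_1},S_{B_2}\}=\frac1{1152}-\frac{\E|N_1-N_2|}{512\,g}.
\]
Applying~\eqref{eq:scale} to both risks gives
\[
  \Rone-\Rtwo\ge\frac{\E|N_1-N_2|}{512\,g}-4\,(8/9)^g .
\]
Finally, $N_1-N_2$ is a sum of $g$ centered i.i.d.\ variables of variance
$4/9$. By the central limit theorem, $\Prob(|N_1-N_2|\ge\sqrt g)$ has a
positive limit. Thus $\E|N_1-N_2|=\Omega(\sqrt g)$, and
$\Rone-\Rtwo=\Omega(g^{-1/2})$. \qed

\end{document}
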